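\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kl}{\mathrm{kl}}
\allowdisplaybreaks

\title{Optimal Sample Complexity of Heterogeneous Rank Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact ranking of $N$ items from noisy pairwise comparisons made by $M$ users of unknown accuracy. The elimination algorithm of Wu et al.\ matches the cost of ranking with the best user when $M=o(\sqrt N)$. We determine the sample complexity for all $N$ and $M$. Let $\delta$ be the error probability, let $L=N\log(N/\delta)$, and let the $k$-th best user be correct with probability $\frac12+\Delta_{(k)}\le\frac34$. On every such instance, the optimal expected number of queries is $\Theta(\min_k (L+M/k)/\Delta_{(k)}^2)$. One algorithm, with no knowledge of the accuracies, attains this up to a factor $\log(2+M/L)$ and an iterated-logarithm term that does not grow with $N$. We prove that neither loss can be avoided. In particular, the rate of the best user is achievable on all instances if and only if $M=O(N\log(N/\delta))$.
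\end{abstract}

\section{Introduction}

Rankings are often assembled from pairwise comparisons supplied by a crowd, and the members of a crowd are not equally reliable. A learner who chooses whom to ask can save many queries by relying on the accurate users. Finding them also takes queries, and there are no known answers against which to grade them.

\citet{wu2021} formalized this problem with $N$ items and $M$ users, where user $u$ answers each query correctly with probability $\frac12+\Delta_u$. Their algorithm inserts the items one by one and eliminates inaccurate users along the way. For $M=o(\sqrt N)$, its cost has the same order as that of the single-user algorithm of \citet{ren2019} run with the best user. Their work has no lower bound that accounts for the search among users. It therefore leaves open how large the crowd may be before the search matters, and what the right cost is beyond that point.

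We answer both questions. The answer is expressed by
\begin{align}\label{eq:H}
H(\bD)=\min_{k\in[M]}\frac{L+M/k}{\Delta_{(k)}^2},\qquad L=N\log(N/\delta),
\end{align}
where $\Delta_{(k)}$ is the $k$-th largest accuracy and $\delta$ is the error probability. A learner who settles for the accuracy of the $k$-th best user inspects about $M/k$ users, at $\Delta_{(k)}^{-2}$ queries each, and then sorts with $L\Delta_{(k)}^{-2}$ queries. We show that nothing is better than the best of these plans.

\textbf{Our contributions} are the following.
\begin{itemize}
\item We give an algorithm whose expected cost is $O(H(\bD)\log(2+M/L))$, apart from one iterated-logarithm term, for all $N$ and $M$ (Theorem~\ref{thm:upper}). It matches the best user in expectation for $M=O(N\log(N/\delta))$, and with probability $1-\delta$ for $M=O(N)$. It also pays the iterated logarithm once, where the bound of \citet{wu2021} pays it $N$ times.
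\item We prove that $H(\bD)$ is the optimal cost, up to absolute constants, for \emph{every} vector of accuracies in $(0,\frac14]^M$ (Theorem~\ref{thm:instance}). Hence the range $M=O(N\log(N/\delta))$ cannot be enlarged.
\item We prove that every algorithm loses a factor $\Omega(\log(2+M/L))$ on some instance (Theorem~\ref{thm:adapt}). This identifies the exact order of the price of not knowing the accuracies.
\end{itemize}

Section~\ref{sec:related} surveys earlier work and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} states the results and compares them with existing bounds, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\noindent\textbf{Notation} We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Logarithms are natural unless a base is shown. The constants in $O$, $\Omega$ and $\Theta$ are absolute, and $\tilde O$ also suppresses logarithms. Total variation distance is $\TV$, and $\kl$ is the relative entropy between Bernoulli laws.

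\section{Related Work}\label{sec:related}

The problem combines sorting under noise with searching for a good source of answers. We review the two in turn.

\textbf{Active ranking.} With one user of fixed, known accuracy, $\Theta(N\log(N/\delta))$ comparisons are necessary and sufficient \citep{feige1994}. \citet{gu2023} found the leading constant for error probability $o(1)$, and \citet{ren2019} treat unknown noise that varies between pairs. The closest work to ours is \citet{wu2021}, whose bounds we recall in Section~\ref{sec:known}. Two later papers allow the quality of a source to depend on the pair. \citet{saad2023} rank experts from their performance on many tasks. Their two-expert problem is the analogue of our case $N=2$, with tasks as users, and they obtain the rate $M/\sum_u\Delta_u^2$ up to polylogarithmic factors. \citet{jin2025} rank with multiple oracles. Under strong stochastic transitivity they use $\tilde O(\sum_{i\le N}H_i\log N)$ queries, where $H_i$ is a hardness factor of item $i$. Both papers work in more general models than ours, and both search for good sources within each comparison. In our bounds the search is paid for once, and the logarithmic factors are tight.

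\textbf{Searching for a good arm.} Finding a heavy coin among coins of two types was studied by \citet{malloy2012} and \citet{chandrasekaran2014}. \citet{jamieson2016} adapt to an unknown bias and an unknown proportion of heavy coins at the cost of logarithmic factors. \citet{grossman2016} explain why coins of intermediate bias make the search harder. Related bounds are known for adaptive signal detection \citep{castro2014} and for finding an arm above a threshold \citep{katz2020,li2026}. Our benchmark averages over relabelings of the users. It is the benchmark of the gap-entropy conjecture for best arm identification \citep{chen2016}, recently proved by \citet{aronow2026} and \citet{yao2026}. Lower bounds for identification do not apply directly here, because a ranking algorithm need not identify any user.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

\subsection{Ranking With Heterogeneous Users}

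We use the model of \citet{wu2021}. There are $N\ge2$ items with an unknown total order, and $M\ge1$ users. A query names two items and a user $u$. Independently of the past, the answer is correct with probability $\frac12+\Delta_u$, where $\Delta_u\in(0,\frac12]$ is the \emph{accuracy} of $u$. We call $\bD=(\Delta_u)_{u\in[M]}$ the \emph{profile}. Its sorted entries are $\Delta_*=\Delta_{(1)}\ge\dots\ge\Delta_{(M)}$, and its mean is $\bar\Delta$. Throughout, $\delta\in(0,\frac1{12}]$, so that $L>6$. We put
\[
\Lambda=\log(2+M/L),\qquad \ell(x)=\log\log_2(1/x)\quad(0<x\le\tfrac12).
\]

\begin{definition}
An algorithm is \emph{$\delta$-correct} if, for every order and every profile, it halts and outputs the true order with probability at least $1-\delta$. Its number of queries is denoted by $\tau$.
\end{definition}

\begin{definition}
Let $\cC_{\cA}(\bD)$ be the expectation of $\tau$ for algorithm $\cA$ when the order is uniformly random and the entries of $\bD$ are assigned to the users by a uniformly random permutation. The \emph{optimal sample complexity} of $\bD$ is $\cC^*(\bD)=\inf_{\cA}\cC_{\cA}(\bD)$, where the infimum is over $\delta$-correct algorithms.
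\end{definition}

An algorithm in this infimum may be designed for $\bD$. The random permutation only prevents it from knowing which user is which.

\subsection{Known Sample Complexities}\label{sec:known}

Let $q$ be a distribution on $[M]$. As in \citet{wu2021}, drawing a fresh user from $q$ for each query simulates one user of accuracy $\Delta(q)=\sum_uq_u\Delta_u$. We sort with such a simulated user by a standard method.

\begin{proposition}[\citealp{feige1994}; Lemma 10 of \citealp{ren2019}, applied to each item]\label{prop:sort}
For $\epsilon,\gamma\in(0,\frac12]$ there is a procedure $\textsc{Sort}(q,\epsilon,\gamma)$ that always halts after $O(N\epsilon^{-2}\log(N/\gamma))$ queries. If $\Delta(q)\ge\epsilon$, it returns the true order with probability at least $1-\gamma$.
\end{proposition}

When no lower bound on the accuracy is given, the Iterative-Insertion-Ranking (IIR) algorithm of \citet{ren2019} ranks with a user of accuracy $x$ in $O(NF(x))$ queries with probability $1-\delta$, where
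\[
F(x)=x^{-2}\big(\log\log x^{-1}+\log(N/\delta)\big),\qquad NF(x)=\Theta\Big(\frac{L+N\ell(x)}{x^2}\Big).
\]
This gives two baselines: $O(NF(\bar\Delta))$ by sampling users uniformly, and $O(NF(\Delta_*))$ for an oracle that knows the best user. The main theorem of \citet{wu2021} yields the high-probability bound
\begin{align}\label{eq:wu}
O\big(NF(\Delta_*)\big)+\tilde O\big(M^2(F(\bar\Delta)-F(\Delta_*))\big)+\tilde O\big(\Delta_*^{-7}\sqrt{MN}\big).
\end{align}
They also analyze a two-stage method, which must be given a tolerance $\alpha<\Delta_*$. Its cost is
\begin{align}\label{eq:twostage}
O\big(\bar\Delta^{-2}(\ell(\bar\Delta)+\log(1/\delta))+M\alpha^{-2}\log(1/\delta)+NF(\Delta_*-\alpha)\big).
\end{align}
This handles $M=O(N)$ when $\bar\Delta$ is a constant, but $\bar\Delta^{-2}$ can be as large as $M^2\Delta_*^{-2}$. We are led to ask:
\begin{quote}
How many queries does exact ranking require for a given profile, and how close to that number can one algorithm come on all profiles?
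\end{quote}

\section{Adaptive Screening of Users}\label{sec:alg}

Algorithm~\ref{alg:main} looks for a distribution $q$ together with a certified lower bound on $\Delta(q)$, and then sorts once. Every query before the sort concerns items $1$ and $2$. We encode the answer as $Y=1$ if item $1$ is preferred and $Y=-1$ otherwise. There are three components.
\begin{enumerate}
\item \textsc{Screen} (Algorithm~\ref{alg:screen}) picks a random user and guesses the order of the two items. It keeps this candidate for as long as the answers support the guess at a target rate $\epsilon$, and then picks another. It returns the empirical distribution of the users it queried.
\item \textsc{Test} (Algorithm~\ref{alg:test}) checks with fresh queries that this distribution has accuracy at least $\epsilon/8$.
\item The main procedure increases its budget geometrically. It divides each round's budget among the targets according to the weights
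\begin{align}\label{eq:weights}
\pi_j=\frac1{2(j+1)(j+2)}+\frac{\ind\{j<J\}}{2J}\quad(j\ge0),\qquad J=10+\lceil\log_2(1+M/L)\rceil,
\end{align}
which sum to one.
\end{enumerate}

Restarting a sequential test on a fresh coin is the method of \citet{malloy2012} and \citet{chandrasekaran2014}. Searching a grid of biases and proportions is due to \citet{jamieson2016}. \citet{saad2023} use such a grid too, and test an average over the surviving sources. Our output weights each user by the time spent on that user, and this disposes of intermediate accuracies. If many queries go to a user who is eventually dropped, then that user agreed with the guess at almost the target rate, and so is good enough to keep in $q$.

\begin{algorithm}[ht]
\caption{Main Procedure: \textsc{Screen-and-Sort}$(N,M,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$r=1,2,\dots$}
\STATE $L_r\gets L+\log r$
\FOR{$j=0,\dots,r-1$}
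\STATE $\epsilon\gets2^{j-r}$, \quad $q\gets\textsc{Screen}(\epsilon,\lceil\pi_j4^rL_r\rceil)$
\IF{$\textsc{Test}(q,\epsilon,\delta/(6r^3))$ accepts}
\RETURN $\textsc{Sort}(q,\epsilon/8,\delta/3)$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Subroutine: \textsc{Screen}$(\epsilon,n)$}\label{alg:screen}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,n$}
\STATE If there is no current candidate, draw $(u,s)$ uniformly from $[M]\times\{\pm1\}$ and set $\mathit{score}\gets0$
\STATE Query $u$ to obtain $Y$, and set $u_t\gets u$, \ $X_t\gets sY$, \ $\mathit{score}\gets\mathit{score}+X_t-\epsilon$
\STATE If $\mathit{score}<-1/\epsilon$, drop the current candidate
\ENDFOR
\RETURN the empirical distribution of $u_1,\dots,u_n$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Subroutine: \textsc{Test}$(q,\epsilon,\gamma)$}\label{alg:test}
\begin{algorithmic}[1]
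\STATE Query $\lceil128\epsilon^{-2}\log(2/\gamma)\rceil$ users drawn independently from $q$, and let $\bar Y$ be the mean answer
\STATE Accept if and only if $|\bar Y|\ge3\epsilon/8$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

We first bound the cost of Algorithm~\ref{alg:main}, then show that the bound is optimal, and finally compare it with Section~\ref{sec:known}.

\subsection{Sample Complexity of Algorithm~\ref{alg:main}}

Let $\Psi(y)=y\log^2(2+y/L)$.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} is $\delta$-correct. For every order and every profile,
\begin{align}\label{eq:expected}
\EE[\tau]=O\bigg(\min_{k\in[M]}\frac{L+\ell(\Delta_{(k)})+\min\{\Lambda M/k,\ \Psi(M/k)\}}{\Delta_{(k)}^2}\bigg).
\end{align}
Moreover, with probability at least $1-\delta$ it returns the true order and
\begin{align}\label{eq:whp}
\tau=O\bigg(\min_{k\in[M]}\frac{L+\ell(\Delta_{(k)})+\Psi\big(M\log(1/\delta)/k\big)}{\Delta_{(k)}^2}\bigg).
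\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}. The main step shows that when $k$ users have accuracy at least $\epsilon$, \textsc{Screen} reaches accuracy $\epsilon/4$ with constant probability in $O(M/(k\epsilon^2))$ queries, whatever the other accuracies are.
\end{proof}

\subsection{Matching Lower Bounds}

The next theorem determines the optimal sample complexity profile by profile. Some upper limit on the accuracies is needed, since a noiseless user sorts at a cost independent of $\delta$.

\begin{theorem}\label{thm:instance}
For all $N$, $M$, $\delta$ and every profile $\bD\in(0,\frac14]^M$, we have $\cC^*(\bD)=\Theta(H(\bD))$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:instance}. For the lower bound we cap the best $\lfloor M/L\rfloor$ accuracies at a level of order $\sqrt{L/H(\bD)}$. Sorting under the capped profile takes $\Omega(H(\bD))$ queries, and with fewer queries the two profiles cannot be reliably distinguished.
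\end{proof}

The bound \eqref{eq:expected} exceeds $H(\bD)$ in two ways, through $\ell$ and through $\Lambda$. To separate them, define
\[
H_\ell(\bD)=\min_{k\in[M]}\frac{L+\ell(\Delta_{(k)})+M/k}{\Delta_{(k)}^2}\ \ge\ H(\bD).
\]
Algorithm~\ref{alg:main} has expected cost $O(\Lambda H_\ell(\bD))$ on every profile. The factor $\Lambda$ has the best possible order for all values of the parameters.

\begin{theorem}\label{thm:adapt}
There is an absolute constant $c>0$ such that, for all $N$, $M$, $\delta$ and every $\delta$-correct algorithm $\cA$, some profile $\bD\in(0,\frac14]^M$ satisfies $\cC_{\cA}(\bD)\ge c\,\Lambda H_\ell(\bD)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:adapt}.
\end{proof}

\begin{remark}\label{rem:farrell}
The term $\ell$ is needed as well. For every $\delta$-correct $\cA$ there are arbitrarily small $x$ with $\cC_{\cA}(x,\dots,x)=\Omega(\ell(x)/x^2)$. This is the phenomenon discovered by \citet{farrell1964}. Appendix~\ref{app:farrell} gives a short proof for our model.
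\end{remark}

\subsection{Comparison With Existing Algorithms}

\begin{corollary}\label{cor:compare}
\leavevmode
\begin{enumerate}
\item[(a)] If $M=O(L)$, the expected cost of Algorithm~\ref{alg:main} is $O((L+\ell(\Delta_*))/\Delta_*^2)$. The same bound holds with probability $1-\delta$ if $M\log(1/\delta)=O(L)$, and in particular if $M=O(N)$.
\item[(b)] For every $M$, both \eqref{eq:expected} and \eqref{eq:whp} are $O((L+\ell(\bar\Delta))/\bar\Delta^2)$.
\item[(c)] If $\Delta_*\le\frac14$ and all other accuracies are at most $\Delta_*/\sqrt M$, then $\cC^*(\bD)=\Theta((L+M)/\Delta_*^2)$. Thus the rate of the best user is unattainable on such profiles when $M/L\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $k=1$. For (b), note that $M^{-1}\sum_k(M/k)^{3/4}\le4$. Hence some $k$ has $\Delta_{(k)}\ge y^{3/4}\bar\Delta/4$, where $y=M/k\ge1$. For this $k$, both numerators are at most $L+\ell(\bar\Delta/4)+Ly\log^2(2+y)$, and the denominator is at least $y^{3/2}\bar\Delta^2/16$. For (c), every $k\ge2$ contributes at least $M(L+1)/\Delta_*^2$ to \eqref{eq:H}. So the minimum is at $k=1$, and Theorem~\ref{thm:instance} applies.
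\end{proof}

In the range of part (a), our whole bound is at most a constant times the first term of \eqref{eq:wu}. By part (b), it never exceeds the order of the uniform-sampling bound, however large the crowd is.

\begin{remark}
Let $\delta$ be constant and $M=N$. Give one user accuracy $\frac14$ and the others accuracy $1/N$. The algorithms behind \eqref{eq:wu} and \eqref{eq:twostage} both begin by ordering a pair with the average user, which takes $\Omega(\bar\Delta^{-2})=\Omega(N^2)$ queries. Repeating a search of cost $M/\sum_u\Delta_u^2$ for every item also takes order $N^2$ queries. Algorithm~\ref{alg:main} uses $O(N\log N)$.
\end{remark}

\begin{remark}
Part (a) has $\ell(\Delta_*)$ where the oracle baseline has $N\ell(\Delta_*)$. This does not conflict with the lower bounds of \citet{ren2019}, whose algorithms must also be correct when the noise varies between pairs. In the present model an accuracy has to be learned only once, so $NF(\Delta_*)$ is not a lower bound.
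\end{remark}

\citet{wu2021} observe that for $M=o(\sqrt N)$ their leading term has the same constant as the oracle's. Algorithm~\ref{alg:main} gives up a constant factor in accuracy, but one more step recovers it.

\begin{proposition}\label{prop:constant}
For $\eta\in(0,\frac12]$ there is a procedure, using no knowledge of the profile, that with probability at least $1-\delta$ returns a user of accuracy at least $(1-\eta)\Delta_*$ after
$O\big((\eta^{-2}M\log(1/\delta)+\ell(\Delta_*))/\Delta_*^2\big)$
queries. Consequently, let $C_0NF(x)$ be the query bound of IIR. If $N\to\infty$ and $M\log(1/\delta)=o(L)$, then $(1+o(1))C_0NF(\Delta_*)$ queries suffice to rank with probability $1-\delta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:constant}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We have determined the sample complexity of exact ranking with heterogeneous users up to absolute constants, for every profile with accuracies at most $\frac14$. The costs of searching and sorting add, and ignorance of the profile costs a further factor of order $\log(2+M/L)$ in the worst case. Our results are theoretical, and we have not tuned the constants of the algorithm. The analysis relies on each user having the same accuracy on all pairs. It would be interesting to find the corresponding formula when the accuracy is the product of a user's skill and a pair's gap.

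\appendix

\section{Proof of the Upper Bounds}

\subsection{Guarantees for the Subroutines}

Let $s^*=1$ if item $1$ is better than item $2$, and $s^*=-1$ otherwise. An answer of user $u$ then has mean $2s^*\Delta_u$.

\begin{lemma}\label{lem:screen}
Suppose $0<\epsilon\le\Delta_{(k)}$ and $n\epsilon^2\ge32(M/k)\log(3/\beta)$, where $\beta\in(0,1)$. With probability at least $1-\beta$, the output $q$ of $\textsc{Screen}(\epsilon,n)$ satisfies $\Delta(q)\ge\epsilon/4$.
\end{lemma}
\begin{proof}
Call a candidate $(u,s)$ good if $\Delta_u\ge\epsilon$ and $s=s^*$. A fresh candidate is good with probability at least $k/(2M)$. For a good candidate the increments $X-\epsilon$ have mean at least $\epsilon$, so Hoeffding's lemma gives
\[
\EE e^{-2\epsilon(X-\epsilon)}\le e^{-2\epsilon^2+(2\epsilon)^2/2}=1.
\]
Thus $\exp(-2\epsilon\cdot\mathit{score})$ is a nonnegative supermartingale. By Ville's inequality, a good candidate is dropped with probability at most $e^{-2}$, even if the loop runs forever. Each fresh candidate is therefore kept forever with probability at least $(1-e^{-2})k/(2M)\ge k/(3M)$. Let $G$ be the number of candidates used, and put $x=n\epsilon^2$. Then
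\[
\PP(G>x/8)\le\Big(1-\frac k{3M}\Big)^{\lfloor x/8\rfloor}\le e^{1/3}e^{-xk/(24M)}.
\]
The last score of each candidate is at least $-1/\epsilon-1-\epsilon\ge-2/\epsilon$, because $\epsilon\le\frac12$. Summing over candidates, on the event $G\le x/8$ we obtain
\[
\sum_{t\le n}X_t\ge n\epsilon-2G/\epsilon\ge3n\epsilon/4.
\]
Let $m_t$ be the conditional mean of $X_t$ given the past and the current candidate, so that $m_t\le2\Delta_{u_t}$. By the Azuma--Hoeffding inequality, $\sum_t(X_t-m_t)\le n\epsilon/4$ except with probability $e^{-x/32}$. On both events, $2n\Delta(q)\ge\sum_tm_t\ge n\epsilon/2$. The total failure probability is at most $3e^{-xk/(32M)}\le\beta$.
\end{proof}

Call a run of $\textsc{Test}(q,\epsilon,\gamma)$ \emph{accurate} if $|\bar Y-2s^*\Delta(q)|<\epsilon/8$.

\begin{lemma}\label{lem:test}
Given the past, a run is accurate with probability at least $1-\gamma$. An accurate run accepts if $\Delta(q)\ge\epsilon/4$. If an accurate run accepts, then $\Delta(q)\ge\epsilon/8$ and $\bar Y$ has sign $s^*$.
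\end{lemma}
\begin{proof}
With $m$ samples, Hoeffding's inequality bounds the probability of an inaccurate run by $2e^{-m\epsilon^2/128}\le\gamma$. The other claims follow from the triangle inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\textbf{Cost of the rounds.} In round $r$, the calls to \textsc{Screen} use at most $4^rL_r+r$ queries, since $\sum_j\pi_j=1$. The calls to \textsc{Test} use $O(\sum_j4^{r-j}\log(12r^3/\delta))=O(4^rL_r)$ queries, and a call to \textsc{Sort} uses $O(4^rL)$. If $R$ is the last round, it follows that
\begin{align}\label{eq:rounds}
\tau=O(4^RL_R).
\end{align}
Note also that $L_r\le L_{r+1}\le2L_r$.

\textbf{A round that is likely to succeed.} Fix $k\in[M]$ and $\beta\in(0,1)$. Put
\[
x=32(M/k)\log(3/\beta),\qquad i=\lceil\log_2(1/\Delta_{(k)})\rceil\ge1.
\]
We have $\pi_j4^j\ge2^j/6$ for all $j$, because $2^j\ge(j+1)(j+2)/3$. So there is a smallest $j_*\ge0$ with $\pi_{j_*}4^{j_*}L_{i+j_*}\ge x$. Let $r_*=i+j_*$. In any round $r\ge r_*$, the call to \textsc{Screen} with index $j_*$ has
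\[
\epsilon=2^{j_*-r}\le2^{-i}\le\Delta_{(k)},\qquad n\epsilon^2\ge\pi_{j_*}4^{j_*}L_r\ge x.
\]
By Lemma~\ref{lem:screen}, given that this call is reached, it returns $q$ with $\Delta(q)\ge\epsilon/4$ with probability at least $1-\beta$.

We next bound the budget of round $r_*$. If $j_*=0$, then $4^{j_*}L_{r_*}=L+\log i=O(L+\ell(\Delta_{(k)}))$. If $j_*\ge1$, minimality gives $\pi_{j_*-1}4^{j_*-1}L_{r_*-1}<x$, and hence
\[
4^{j_*}L_{r_*}\le\frac{8x}{\pi_{j_*-1}},\qquad 2^{j_*-1}<\frac{6x}L.
\]
The first summand in \eqref{eq:weights} now gives $x/\pi_{j_*-1}\le2xj_*(j_*+1)=O(\Psi(x))$. If also $6x\le2^{10}M$, then $j_*-1<J$, and the second summand gives $x/\pi_{j_*-1}\le2Jx=O(\Lambda x)$. Since $4^i\le4/\Delta_{(k)}^2$, we conclude that
\begin{align}\label{eq:budget}
4^{r_*}L_{r_*}=O\bigg(\frac{L+\ell(\Delta_{(k)})+\Psi(x)}{\Delta_{(k)}^2}\bigg),
\end{align}
and that $\Psi(x)$ may be replaced by $\Lambda x$ when $6x\le2^{10}M$.

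\textbf{Correctness and the high-probability bound.} Let $k$ attain the minimum in \eqref{eq:whp}, and take $\beta=\delta/3$. Round $r$ has at most $r$ tests, so all tests are accurate except with probability $\sum_r\delta/(6r^2)\le\delta/3$. The probability that the call $(r_*,j_*)$ is reached and fails is at most $\delta/3$. The probability that \textsc{Sort} is called with $\Delta(q)\ge\epsilon/8$ and errs is at most $\delta/3$. Outside these three events, Lemma~\ref{lem:test} shows that $R\le r_*$ and that the output is correct. Now \eqref{eq:rounds} and \eqref{eq:budget} give \eqref{eq:whp}.

\textbf{The expectation.} Let $k$ attain the minimum in \eqref{eq:expected}, and take $\beta=1/25$. Then $x\le139M/k$, so $6x\le2^{10}M$. Given that it is reached, each round $r\ge r_*$ is the last with probability at least $1-\frac1{25}-\frac1{72}\ge\frac{15}{16}$. Thus $\PP(R\ge r_*+t)\le16^{-t}$ for $t\ge0$, and
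\[
\EE[4^RL_R]\le4^{r_*}L_{r_*}\sum_{t\ge0}8^t16^{-t}=2\cdot4^{r_*}L_{r_*}.
\]
Together with \eqref{eq:rounds} and both forms of \eqref{eq:budget}, this proves \eqref{eq:expected}. \qed

\subsection{Proof of Proposition~\ref{prop:constant}}\label{app:constant}

Like the two-stage method of \citet{wu2021}, we use Median Elimination \citep{evendar2002}. Given $M$ Bernoulli arms, it takes $O(M\alpha^{-2}\log(1/\gamma))$ samples and, with probability at least $1-\gamma$, returns an arm whose mean is within $\alpha$ of the largest. Screening supplies both the tolerance and the correct answer to grade against.

For $i=1,2,\dots$, set $\epsilon=2^{-i}$, compute $q=\textsc{Screen}(\epsilon,\lceil32M\epsilon^{-2}\log(9/\delta)\rceil)$, and run $\textsc{Test}(q,\epsilon,\delta/(6i^2))$. At the first acceptance, run Median Elimination with $\alpha=\eta\epsilon/8$ and $\gamma=\delta/3$. An answer earns reward one if it agrees with the sign of $\bar Y$.

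By Lemma~\ref{lem:screen} with $k=1$ and Lemma~\ref{lem:test}, with probability at least $1-2\delta/3$ all tests are accurate and acceptance occurs at some $i\le\lceil\log_2(1/\Delta_*)\rceil$. In that case the sign is correct, $\epsilon\ge\Delta_*/2$, and $\epsilon/8\le\Delta(q)\le\Delta_*$. Hence $\eta\Delta_*/16\le\alpha\le\eta\Delta_*$, which gives the accuracy guarantee. The loop costs $O((M\log(1/\delta)+\ell(\Delta_*))/\Delta_*^2)$ by a geometric sum, and Median Elimination costs $O(M\log(1/\delta)/(\eta\Delta_*)^2)$.

For the last claim, take $\eta=(M\log(1/\delta)/L)^{1/3}=o(1)$. Run this procedure and then IIR with the selected user, each with error probability $\delta/2$. The selection costs $O((\eta L+\ell(\Delta_*))/\Delta_*^2)=o(NF(\Delta_*))$. The function $F$ is decreasing, $F((1-\eta)x)=(1+O(\eta))F(x)$, and halving $\delta$ changes $F$ by a factor $1+o(1)$. \qed

\section{Proof of the Lower Bounds}

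Fix a $\delta$-correct algorithm $\cA$. Give each user $u$ a \emph{tape} of independent $\pm1$ symbols with mean $2\Delta_u$. The $n$-th query to $u$ is answered correctly if and only if the $n$-th symbol of its tape is $+1$. A symbol is \emph{fair} if it has mean zero.

The \emph{seed} consists of the uniformly random true order and the internal randomness of $\cA$. It is independent of the tapes and of the assignment of accuracies. The \emph{transcript} of length $T$ consists of the seed, the users of the first $T$ queries, and the symbols read. If $\cA$ halts earlier, we continue by reading the tape of user $1$. The next user is always a function of the transcript so far, and the event $\{\tau>T\}$ is determined by the transcript of length $T$.

Let $Q_0$ be the law of the process when all tapes are fair. For $0\le\mu\le\frac12$ we use the elementary bounds
\begin{align}\label{eq:kl}
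\kl\big(\tfrac{1+\mu}2,\tfrac12\big)\le\mu^2,\qquad \kl\big(\tfrac{1+\mu}2,\tfrac{1-\mu}2\big)\le4\mu^2.
\end{align}

\subsection{The Cost of Sorting}

The first lemma is a form of the classical lower bound for noisy sorting \citep{feige1994}.

\begin{lemma}\label{lem:sortlb}
There is an absolute constant $c_0>0$ with the following property. If $0<2\Delta_u\le a\le\frac12$ for all $u$ and the order is uniformly random, then $\PP(\tau\le c_0L/a^2)\le\frac14$.
\end{lemma}
\begin{proof}
By continuity, and by considering $y\to0$, there is $c_1>0$ such that $\kl(\frac16,y)\ge c_1\log(1/y)$ for all $y\in(0,\frac1{12}]$. Suppose that $\PP(\tau\le T)>\frac14$ for an integer $T$.

Choose an order $\sigma$ under which $\tau\le T$ has probability above $\frac14$. Some pair adjacent in $\sigma$ receives at most $T/(N-1)$ of the first $T$ queries in expectation under $\sigma$. Let $\sigma'$ be $\sigma$ with this pair swapped. The event that $\cA$ outputs $\sigma$ within $T$ queries has probability at least $\frac14-\delta\ge\frac16$ under $\sigma$, and at most $\delta$ under $\sigma'$. Only the answers on the swapped pair change their law. The chain rule, data processing and \eqref{eq:kl} give
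\[
4a^2T/(N-1)\ge\kl(\tfrac16,\delta)\ge c_1\log(1/\delta).
\]

Next, with a uniformly random order, $\cA$ outputs the true order within $T$ queries with probability at least $\frac16$. Under $Q_0$ the answers are independent of the order, so this probability is at most $1/N!$. For $N\ge4$, the same tools give $a^2T\ge c_1\log N!$. For $N\le3$ we have $\log N\le\log(1/\delta)$. In either case $a^2T\ge2c_0L$ for a suitable absolute $c_0>0$, which rules out $T=\lfloor c_0L/a^2\rfloor$.
\end{proof}

\subsection{Hiding Accurate Users}

Fix $b\in\{1,2,\dots\}\cup\{\infty\}$. For a tape with partial sums $S_n$, let
\[
\rho=\min\{n\ge1:\ S_n\le-b\ \text{ or }\ n\ge b^2\}.
\]
A user \emph{expires} when the $\rho$-th symbol of its tape has been read. If $b=\infty$, nobody expires. For a transcript of length $T$, let $Z_u$ be the largest absolute partial sum of the symbols read from $u$, up to and including its expiry. Also let
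\[
\lambda_u(\mu)=\prod_{x\text{ read from }u}(1+\mu x),
\]
which is the likelihood ratio of mean $\mu$ against mean zero.

The following lemma is proved by a truncated second-moment argument. The truncation error at every level of accuracy is expressed through the same variables $Z_u$, so one application of Doob's inequality controls all levels together. Treating the levels separately would lose a logarithm in Theorem~\ref{thm:instance} and miss the logarithm in Theorem~\ref{thm:adapt}.

\begin{lemma}\label{lem:hide}
Let $V$ be a set of $m$ users. Let $Q$ be a law on transcripts of length $T$ under which each symbol read from a not yet expired user in $V$ is fair, given the past. Then
\begin{align}\label{eq:doob}
\sum_{u\in V}\EE_QZ_u^2\le4T.
\end{align}
Further, let $1\le K\le m/2$, and let $\mu_1,\dots,\mu_K\in(0,\frac12]$ satisfy $k\mu_k^2\le w$ for all $k$. Define the function of the transcript
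\[
W=\EE_U\prod_{k=1}^K\lambda_{U_k}(\mu_k)\,\ind\{U_k\text{ has not expired}\},
\]
where $U$ is a uniformly random injection from $[K]$ to $V$. If a law $P$ satisfies $P(E)\ge\EE_Q[W\ind_E]$ for all events $E$, then
\begin{align}\label{eq:hide}
\TV(P,Q)\le\sqrt v+8v+\frac{75}m\sum_{u\in V}\EE_Q\kappa_u+\frac{150KT}{mb^2},
\end{align}
where $v=32wKT/m^2$ and $\kappa_u=\#\{k\le K:2\mu_kZ_u\ge1\}$.
\end{lemma}
\begin{proof}
The transcript has law $Q$ throughout. For $u\in V$, let $n_u$ and $S_u$ be the number and the sum of the symbols read from $u$, up to and including its expiry. As the transcript grows, $S_u$ evolves as a martingale, and $\EE S_u^2=\EE n_u$. Since $\sum_un_u\le T$, Doob's $L^2$ inequality gives \eqref{eq:doob}. An expired user has $S_u^2+n_u\ge b^2$, so
\begin{align}\label{eq:expired}
\EE\,\#\{u\in V:u\text{ has expired}\}\le2T/b^2.
\end{align}

\textbf{Step 1: random blocks.} The hypothesis on $P$ implies $\TV(P,Q)\le\EE(1-W)^+$. Put $m_k=\lfloor m/(2\sqrt{kK})\rfloor$. Because $m\ge2K$ and $\sum_{k\le K}k^{-1/2}\le2\sqrt K$, we have
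\[
m_k\ge1,\qquad m_k\ge\frac m{4\sqrt{kK}},\qquad\sum_km_k\le m.
\]
Choose disjoint sets $B_1,\dots,B_K\subseteq V$ of these sizes uniformly at random, independently of the transcript. By symmetry, picking one uniform element of each block produces a uniform injection. Hence $W=\EE_B\prod_kA_k$, where
\[
A_k=\frac1{m_k}\sum_{u\in B_k}\lambda_u(\mu_k)\ind\{u\text{ has not expired}\}.
\]
By convexity, $\TV(P,Q)\le\EE(1-\prod_kA_k)^+$.

\textbf{Step 2: truncation.} Say that $(u,k)$ \emph{stops} at the first time at which $u$ expires or the running value of $\lambda_u(\mu_k)$ is at least $2$. Let $\hat\lambda_{u,k}$ be the running value at that time, or at time $T$ if $(u,k)$ has not stopped by then. We have $0\le\hat\lambda_{u,k}\le3$. Define
\[
\xi_k=\frac1{m_k}\sum_{u\in B_k}(\hat\lambda_{u,k}-1),\qquad
\zeta_k=\frac1{m_k}\sum_{u\in B_k}\hat\lambda_{u,k}\ind\{(u,k)\text{ stops by time }T\}.
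\]
Then $A_k\ge1+\xi_k-\zeta_k\ge0$ and $0\le\zeta_k\le3$.

Given the blocks, each $\xi_k$ is the final value of a martingale started at zero. A query changes $\xi_k$ only if its user lies in $B_k$, and then by at most $2\mu_k/m_k$. The blocks are disjoint, so these martingales are orthogonal. The blocks are also independent of the transcript, so the expected number of queries to $B_k$ is at most $Tm_k/m$. Therefore
\begin{align}\label{eq:xi}
\EE\Big(\sum_k\xi_k\Big)^2=\sum_k\EE\xi_k^2\le\frac{4T}m\sum_k\frac{\mu_k^2}{m_k}\le\frac{16Tw\sqrt K}{m^2}\sum_kk^{-1/2}\le v.
\end{align}
If $(u,k)$ stops and $u$ has not expired, then $1+y\le e^y$ gives $e^{\mu_kZ_u}\ge2$, and so $2\mu_kZ_u\ge1$. Averaging over the blocks and using \eqref{eq:expired}, we get
\begin{align}\label{eq:zeta}
\EE\sum_k\zeta_k\le\frac3m\sum_{u\in V}\EE\kappa_u+\frac{6KT}{mb^2}.
\end{align}

\textbf{Step 3: the product.} For any numbers $d_k\ge-1$,
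\[
\Big(1-\prod_k(1+d_k)\Big)^+\le\Big|\sum_kd_k\Big|+4\sum_kd_k^2.
\]
Indeed, if some $d_k<-\frac12$, the right side exceeds one. Otherwise $\log(1+d_k)\ge d_k-d_k^2$ for all $k$, so the product is at least $1+\sum_kd_k-\sum_kd_k^2$. Apply this with $d_k=\xi_k-\zeta_k$, for which $d_k^2\le2\xi_k^2+6\zeta_k$. We obtain
\[
\Big(1-\prod_kA_k\Big)^+\le\Big|\sum_k\xi_k\Big|+8\sum_k\xi_k^2+25\sum_k\zeta_k.
\]
Taking expectations and inserting \eqref{eq:xi} and \eqref{eq:zeta} proves \eqref{eq:hide}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:instance}}\label{app:instance}

Write $H=H(\bD)$.

\textbf{Upper bound.} Let $k$ attain the minimum in \eqref{eq:H}, and put $\epsilon=\Delta_{(k)}$. For $r=1,2,\dots$, compute $q=\textsc{Screen}(\epsilon,\lceil139M/(k\epsilon^2)\rceil)$ and run $\textsc{Test}(q,\epsilon,\delta/(12r^2))$. At the first acceptance, return $\textsc{Sort}(q,\epsilon/8,\delta/4)$.

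On any profile, this procedure returns a wrong order with probability at most $\delta/2$, by Lemma~\ref{lem:test} and Proposition~\ref{prop:sort}. On any relabeling of $\bD$, each repetition accepts with probability at least $\frac{15}{16}$, by Lemmas~\ref{lem:screen} and~\ref{lem:test}. Its expected cost there is $O((M/k+L)/\epsilon^2)=O(H)$. To ensure termination on other profiles, alternate its queries with those of Algorithm~\ref{alg:main} run with error probability $\delta/2$, and return the first output. The combination is $\delta$-correct, so $\cC^*(\bD)=O(H)$.

\textbf{Lower bound: capping the profile.} Put
\[
\mu_k=2\Delta_{(k)},\qquad K=\lfloor M/L\rfloor,\qquad a=\sqrt{8L/H},\qquad w=8M/H.
\]
By \eqref{eq:H}, $\mu_k^2\le4(L+M/k)/H$. Hence
\begin{align}\label{eq:split}
k\mu_k^2\le w\quad(k\le K),\qquad\mu_k\le a\quad(k>K).
\end{align}
If $K=0$ or $a>\frac18$, then $\mu_1\le4a$. Lemma~\ref{lem:sortlb} then gives $\cC_{\cA}(\bD)\ge\frac34c_0L/\mu_1^2=\Omega(H)$. So assume that $K\ge1$ and $a\le\frac18$.

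Let $T=\lfloor cH\rfloor$, where $c\le c_0/8$ is a small absolute constant. Let $P$ and $P'$ be the laws of the transcript of length $T$ when the tape means are a uniformly random arrangement of $(\mu_k)$ and of $(\min\{\mu_k,a\})$, respectively. Lemma~\ref{lem:sortlb} gives $P'(\tau>T)\ge\frac34$. We will prove that
\begin{align}\label{eq:tvgoal}
\TV(P,P')\le\tfrac58.
\end{align}
This implies $P(\tau>T)\ge\frac18$, and hence $\cC_{\cA}(\bD)\ge cH/8$.

\textbf{Decoys.} Lemma~\ref{lem:hide} hides the best $K$ users among fair ones, whereas our remaining users are neither fair nor identical. We show that about half of them can be treated as fair until they expire.

Take $b=\lfloor1/(4a)\rfloor\ge1/(8a)$. For $0\le\nu\le a$, let $G_\nu$ be the law of a tape of independent symbols with mean $\nu$. Let $D_\nu$ be the law of a tape whose symbols are fair up to and including position $\rho$, and independent with mean $\nu$ afterwards. Since $S_\rho\ge-b$ and $\rho\le b^2$,
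\[
\frac{dG_\nu}{dD_\nu}=\prod_{n\le\rho}(1+\nu x_n)\ge e^{\nu S_\rho-\nu^2\rho}\ge e^{-1/4-1/16}\ge\frac12.
\]
So $G_\nu=\frac12D_\nu+\frac12\tilde D_\nu$ for some probability law $\tilde D_\nu$. Both $P$ and $P'$ can therefore be generated as follows. Declare each index $k>K$ a \emph{decoy}, independently with probability $\frac12$. Draw its tape from $D_{\mu_k}$ if it is a decoy and from $\tilde D_{\mu_k}$ otherwise. Draw the tapes of the indices $k\le K$ as usual. Finally, assign the indices to the users uniformly at random.

Let $\mathcal I$ record the set of decoy indices, and the user and the tape of every non-decoy index $k>K$. By \eqref{eq:split}, $\mathcal I$ has the same law in both models. Let $V$ be the set of users not recorded in $\mathcal I$, and let $m=|V|$. With probability at least $\frac12$, at least half of the indices $k>K$ are decoys, and then $m\ge M/2$. Fix such a value of $\mathcal I$. Note that $K\le M/6\le m/2$.

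\textbf{A common reference law.} Define $Q$ as follows. Users outside $V$ read their recorded tapes. Each user in $V$ produces fair symbols until it expires. At that moment it receives a uniformly random decoy index $k$ that has not been used yet, and its later symbols are independent with mean $\mu_k$. If no decoy index is left, its later symbols are fair. This law does not involve $\mu_1,\dots,\mu_K$.

In the model $P(\cdot\mid\mathcal I)$, the users $U_1,\dots,U_K$ that hold the indices $1,\dots,K$ form a uniform injection into $V$. Given $U$, the decoy indices are arranged uniformly on the rest of $V$. A decoy's index has no effect before it expires, so we may draw it at expiry from the unused indices. Consequently, on transcripts in which none of $U_1,\dots,U_K$ expires, the model given $U$ differs from $Q$ only in the means of the symbols read from these $K$ users. Its density with respect to $Q$ on those transcripts is $\prod_k\lambda_{U_k}(\mu_k)$. Discarding the other transcripts and averaging over $U$ gives $P(E\mid\mathcal I)\ge\EE_Q[W\ind_E]$ for every event $E$. Thus Lemma~\ref{lem:hide} applies.

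\textbf{Estimating the distance.} If $k\le K$ and $2\mu_kZ_u\ge1$, then $k\le w/\mu_k^2\le4wZ_u^2$. Hence $\kappa_u\le4wZ_u^2$. We also have $wT/m\le16c$ and $K/b^2\le64a^2M/L=64w$. Using \eqref{eq:doob},
\[
v\le\frac{16wT}m,\qquad\frac1m\sum_{u\in V}\EE_Q\kappa_u\le\frac{16wT}m,\qquad\frac{KT}{mb^2}\le\frac{64wT}m.
\]
All three are $O(c)$. For a small enough absolute $c$, \eqref{eq:hide} gives $\TV(P(\cdot\mid\mathcal I),Q)\le\frac1{16}$. The capped means also satisfy \eqref{eq:split}, so the same argument gives $\TV(P'(\cdot\mid\mathcal I),Q)\le\frac1{16}$ with the same $Q$. The two conditional laws are thus within $\frac18$ of each other on a set of values of $\mathcal I$ of probability at least $\frac12$. Averaging over $\mathcal I$ proves \eqref{eq:tvgoal}. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

If $M<L$, give every user accuracy $\frac14$. Then $\Lambda H_\ell(\bD)=O(L)$, and Lemma~\ref{lem:sortlb} proves the claim. So let $M\ge L$, and put
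\[
I=1+\lfloor\log_{16}(M/L)\rfloor=\Theta(\Lambda).
\]
For $0\le j<I$, let $\bD^{j}$ have $4^j$ entries equal to $2^{-j-2}$, and all other entries equal to a small $\eta>0$ chosen below. Since $4^j\le\sqrt{M/L}$, we have $L\le M/4^j$ and $\ell(2^{-j-2})=\log(j+2)\le4^j\le M/4^j$. Taking $k=4^j$ gives
\[
H_\ell(\bD^j)\le48M.
\]

Let $T=\lfloor cIM\rfloor$ for a small absolute constant $c$. Let $P_j$ be the law of the transcript of length $T$ for a random arrangement of $\bD^j$ with $\eta$ replaced by zero. Apply Lemma~\ref{lem:hide} with
\[
V=[M],\quad Q=Q_0,\quad b=\infty,\quad K=4^j\le M/2,\quad\mu_1=\dots=\mu_K=2^{-j-1},\quad w=\tfrac14.
\]
Here $W$ is exactly the density of $P_j$ with respect to $Q_0$. Both $4^j$ and $I$ are at most $4^{I-1}\le\sqrt M$, so $v=8\cdot4^jT/M^2\le8c$. The count in the lemma is $\kappa_u^{(j)}=4^j\ind\{Z_u\ge2^j\}$, and therefore $\sum_j\kappa_u^{(j)}\le\frac43Z_u^2$. The law $Q_0$ and the variables $Z_u$ do not depend on $j$, so \eqref{eq:doob} gives
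\[
\sum_{j<I}\sum_{u\in[M]}\EE_{Q_0}\kappa_u^{(j)}\le\frac{16T}3.
\]
Choose $j$ whose inner sum is at most $16T/(3I)$. For small $c$, \eqref{eq:hide} yields
\[
\TV(P_j,Q_0)\le\sqrt{8c}+64c+400c\le\tfrac14.
\]

For fixed $T$, the law of the transcript is continuous in total variation as a function of the accuracies. Letting all accuracies tend to zero in Lemma~\ref{lem:sortlb} shows that $Q_0(\tau>T)\ge\frac34$. Hence $P_j(\tau>T)\ge\frac12$. By continuity again, for small $\eta>0$ the event $\tau>T$ has probability at least $\frac14$ under a random arrangement of $\bD^j$. Therefore
\[
\cC_{\cA}(\bD^j)\ge cIM/4=\Omega(\Lambda H_\ell(\bD^j)),
\]
as claimed. \qed

\subsection{Proof of Remark~\ref{rem:farrell}}\label{app:farrell}

Let $\nu_i=2^{-i^2}$, and let $P_i$ be the law of the process when all accuracies equal $\nu_i/2$. Note that $\ell(\nu_i/2)=\log(i^2+1)$. It suffices to show that $\EE_{P_i}\tau>(\log i)/(8\nu_i^2)$ for infinitely many $i$. Suppose not, and put
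\[
T_i=\lfloor(\log i)/(2\nu_i^2)\rfloor,\qquad E_i=\{c_0L/\nu_i^2<\tau\le T_i\}.
\]
For all large $i$, Markov's inequality and Lemma~\ref{lem:sortlb} give $P_i(E_i)\ge\frac12$. By \eqref{eq:kl} and data processing on the transcript of length $T_i$,
\[
\tfrac12\log i\ge\nu_i^2T_i\ge\kl\big(P_i(E_i),Q_0(E_i)\big)\ge\tfrac12\log\frac1{Q_0(E_i)}-\log2.
\]
Thus $Q_0(E_i)\ge1/(4i)$. For large $i$ the events $E_i$ are pairwise disjoint, which contradicts the divergence of $\sum_i1/i$. \qed

\end{document}
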